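# The Time Horizon of Slow Coherency in Passive Networks with Integrator Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Min, Pates and Mallada showed that, as the algebraic connectivity $\lambda_2$ grows, the transfer matrix of a heterogeneous network approaches a rank-one model given by the harmonic mean of the node dynamics. We determine how far this extends to the time domain for undirected networks with integrator coupling. The nodes are passive and of arbitrary order, with inertia and damping bounded above and below, and with internal dynamics of bounded high-frequency gain. For every connected graph, with Laplacian $L$, the worst-case step-response error of the model over all time is of order $\lambda_2^{-1/2}+\operatorname{tr}L^\dagger$, when both quantities are capped at one. Up to time $\tau\ge1$, the upper bound holds with the trace cut off after about $\tau$ terms, and for every Laplacian spectrum some graph attains this bound in the same sense. The lower bounds need only strictly positive real nodes of order at most three. In particular, the worst-case error over all time stays bounded away from zero on every family of graphs with bounded edge weights, including complete graphs.

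## 1 Introduction

A group of strongly interconnected dynamical systems is often replaced by one aggregate system. In power engineering this practice rests on the theory of slow coherency [2], which was developed for second-order machine models. An aggregate model is used to predict transients, so one needs to know both how accurate it is and how long it remains so.

Min, Pates and Mallada [1] identified the aggregate model for general linear nodes: it is the harmonic mean of the nodal transfer functions. They bound its frequency-domain error in terms of the algebraic connectivity $\lambda_2$, independently of the network size $n$, and deduce that large complete graphs are coherent. Their time-domain argument gives no rate, excludes steps, and covers bounded time intervals (see Remark 7 and [3, Remark 3]). Liu, Liu and You [3] later proved a step-response bound of order $\lambda_2^{-1/2}$ for all time. Their nodes may have nonlinear damping but have no internal states. Neither work gives a lower bound on the time-domain error.

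A different line of work, starting with Bamieh et al. [4], measures coherence of homogeneous networks by an $\mathcal H_2$ norm. For first-order consensus the relevant quantity is $\operatorname{tr}L^\dagger=\sum_{l\ge2}1/\lambda_l$, the Kirchhoff index divided by $n$. There the sum arises because independent noise drives every mode. We show that the same sum governs the response of a heterogeneous network to a single deterministic step.

### 1.1 Our contribution

We study integrator coupling and the class of passive nodes in Definition 1, which includes both generator models of [1]. The orders below hold up to constants that depend only on the parameter bounds of that class. Lower bounds are capped at one.

- Up to time $\tau$, the step-response error is at most of order $\lambda_2^{-1/2}+\sum_{l=2}^{k}1/\lambda_l$, with $k\approx\min\{n,\tau,1/\zeta\}$. Here $\zeta\ge0$ is a passivity margin of the internal node dynamics. The order of the nodes does not enter (Theorem 5).
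- Over an infinite horizon and with no prescribed margin, this bound is sharp on *every* connected graph. The worst-case error is of order $\lambda_2^{-1/2}+\operatorname{tr}L^\dagger$ (Theorem 10).
- For every Laplacian spectrum there is a graph on which the bound is sharp for all $\tau\ge1$ and $\zeta\ge0$. No better bound in terms of the eigenvalues is possible (Theorem 11).
- On large complete graphs with unit weights, there are nodes that stay synchronized with each other while their common response departs from the harmonic-mean prediction by a constant, within time $O(n)$ (Example 13).

### 1.2 Other related work

**Strong coupling limits:** The blended dynamics approach [5] approximates a strongly coupled network by an averaged system. For finite-dimensional quantum systems, Burgarth et al. [6] explain how the error of the leading-order strong coupling limit accumulates in time, and construct corrected generators. We are concerned with the sharp dependence of the accumulated error on the graph. The saturation at $\min\{n,\tau\}$ resembles that in the Kreiss matrix theorem [7].

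**Apparent damping and return times:** A large set of undamped oscillators attached to one mass acts as a damper, and later returns the energy it absorbed [8]. Our examples borrow this echo mechanism. The new step is to distribute the oscillators over a given graph so that the distortion of the echo measures the Laplacian spectrum.

### 1.3 Paper organization

Section 2 states the problem. Section 3 collects frequency-domain estimates, from which Section 4 derives the upper bound. Section 5 gives the lower bounds, Section 6 their applications, and Section 7 the remaining questions. The longer proofs are in the appendices.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_V^2=x^*Vx$. We write $\mathbf 1$ for the all-ones vector, $v=\mathbf 1/\sqrt n$, $j=\sqrt{-1}$, and $L^\dagger$ for the pseudoinverse. A real rational function is *positive real* (PR) if it is analytic with nonnegative real part on $\operatorname{Re}s>0$. We write $x\lesssim y$ if $x\le Cy$, where $C$ depends only on the parameter $a$ of Definition 1, and $x\asymp y$ if also $y\lesssim x$. Integrals in $\omega$ are over $\mathbb R$ unless stated otherwise.

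## 2 Problem Setup

Let $L$ be the Laplacian of a connected undirected graph with nonnegative weights on $n\ge2$ nodes. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $\psi_1=v,\psi_2,\dots,\psi_n$. Let $G=\operatorname{diag}\{g_i\}$ collect the node dynamics. With coupling dynamics $f(s)=1/s$, the network and its coherent model [1] are
$$T(s)=\Big(G^{-1}(s)+\frac Ls\Big)^{-1},\qquad \bar T(s)=\bar g(s)vv^\top,\qquad \bar g=\Big(\frac1n\sum_{i=1}^n g_i^{-1}\Big)^{-1}.\tag{1}$$

**Definition 1.** Fix $a\ge1$. For $\zeta\ge0$, the class $\mathcal G(\zeta)$ consists of the transfer functions with
$$g_i^{-1}(s)=m_is+d_i+h_i(s),\tag{2}$$
where $m_i,d_i\in[1/a,a]$, $h_i$ is strictly proper, $h_i(s-\zeta)$ is PR, and $\lim_{s\to\infty}sh_i(s)\le a$.

Here $m_i$ is the inertia, $d_i$ is the damping, and $h_i$ models internal dynamics such as a turbine or a controller. The poles of $h_i$ are the zeros of $g_i$. Every such node is output strictly passive, as in [1, Theorem 7]. We write $M$, $D$, $H$ for the corresponding diagonal matrices.

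Let $E(t)$ be the inverse Laplace transform of $(T-\bar T)/s$. A step of shape $u_0$ produces the error $\mathbf y(t)-\bar y(t)\mathbf 1=E(t)u_0$ between the network and its coherent model. The worst-case errors are
$$\mathcal E(L,\tau,\zeta)=\sup_{g_1,\dots,g_n\in\mathcal G(\zeta)}\ \sup_{0\le t\le\tau}\|E(t)\|,\qquad \mathcal E(L)=\mathcal E(L,\infty,0).\tag{3}$$

### 2.1 Motivating example: homogeneous network

Take $g_i=1/(s+1)$, which lies in every $\mathcal G(\zeta)$. Then $E(t)=\sum_{l\ge2}x_l(t)\psi_l\psi_l^\top$, where
$$\ddot x_l+\dot x_l+\lambda_lx_l=0,\qquad x_l(0)=0,\qquad \dot x_l(0)=1.$$
Since $\dot x_l^2+\lambda_lx_l^2\le1$, we have $\|E(t)\|\le\lambda_2^{-1/2}$ for all $t$.

Also $|\ddot x_2|\le1+\sqrt{\lambda_2}$, so $x_2(t)\ge t/2$ at $t=1/(1+\sqrt{\lambda_2})$. Hence
$$\mathcal E(L,\tau,\zeta)\ge\tfrac14\min\{1,\lambda_2^{-1/2}\}\qquad\text{for }\tau\ge1,\ \zeta\ge0.\tag{4}$$
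In this example $\lambda_2$ alone determines the order of the error.

### 2.2 Goal of this work

We ask what heterogeneity adds to (4). The answer involves the partial traces
$$\rho_k=\sum_{l=2}^k\frac1{\lambda_l},\qquad k(\tau,\zeta)=\max\big\{2,\lfloor\min\{n,\tau,1/\zeta\}\rfloor\big\},\tag{5}$$
with $1/0=\infty$. They run from $\rho_2=1/\lambda_2$, the quantity in [1], to $\rho_n=\operatorname{tr}L^\dagger$, the quantity in [4].

## 3 Dissipation Bounds in Frequency Domain

The estimate in [1, Lemma 1] grows with $\max_i|g_i^{-1}|$, so it degenerates near lightly damped zeros. We replace it with an exact factorization.

**Lemma 2.** *Write $G^{-1}=G_0^{-1}+N$ with $G_0$ and $N$ diagonal. Let $T_0,\bar T_0$ be given by (1) for the nodes $G_0$. Wherever these matrices are defined,*
$$T-\bar T=(I-\bar TN)(T_0-\bar T_0)(I-NT).\tag{6}$$

**Proof.** Since $T^{-1}=T_0^{-1}+N$, we have $T_0(I-NT)=T$. Since $\bar g^{-1}=\bar g_0^{-1}+v^\top Nv$, we have $(I-\bar TN)\bar T_0=\bar T$. So the right side equals $(I-\bar TN)T-\bar T(I-NT)=T-\bar T$. ∎

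The outer factors in (6) will contain the internal forces $HTu$ and $H\bar Tu$. Passivity limits both their total energy and their energy in any one direction.

**Lemma 3.** *In (2), suppose that $m_i\ge m>0$ and $d_i\ge d>0$. Suppose that each $h_i$ is strictly proper, $h_i(s-\zeta)$ is PR, and $\lim_{s\to\infty}sh_i(s)\le K$, where $\zeta\ge0$ and $K>0$. Let $R\in\{T,\bar T\}$, let $u,w$ be real unit vectors, and let $s=\sigma+j\omega$ with $\sigma>0$. Then*
$$d\|Ru\|^2+\frac{\sigma+\zeta}{K}\|HRu\|^2\le\operatorname{Re}u^\top Ru\le\frac1d,\tag{7}$$
$$\int\operatorname{Re}u^\top Ru\,d\omega\le\frac\pi m,\tag{8}$$
$$\int|w^\top HRu|^2\,d\omega\le\frac{\pi K}{d}.\tag{9}$$

The proof is in Appendix A. The right side of (9) does not depend on $\sigma$, on $\zeta$, or on the order of the nodes. The next lemma turns the two energy limits into a partial trace.

**Lemma 4.** *Let $V,W$ be real positive semidefinite $n\times n$ matrices. Suppose that the eigenvalues of $V$, in decreasing order, are at most $1/\lambda_2,\dots,1/\lambda_n,0$. Then $\operatorname{tr}VW\le\rho_n\|W\|$, and for $2\le k\le n$,*
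$$\operatorname{tr}VW\le\rho_k\Big(\|W\|+\frac2k\operatorname{tr}W\Big).$$

**Proof.** Compute the trace in an eigenbasis of $V$. The first $k-1$ terms sum to at most $\rho_k\|W\|$. The other terms vanish if $k=n$. In general they sum to at most $(\operatorname{tr}W)/\lambda_k$, and $1/\lambda_k\le\rho_k/(k-1)\le2\rho_k/k$. ∎

## 4 Upper Bound on the Time-Domain Error

**Theorem 5.** *For every connected graph, every $\tau\in(0,\infty]$ and every $\zeta\ge0$,*
$$\mathcal E(L,\tau,\zeta)\lesssim\lambda_2^{-1/2}+\rho_{k(\tau,\zeta)}.$$

The proof is in Appendix B. Each unit of time adds one Laplacian eigenvalue to the bound, until the internal dynamics have decayed or the eigenvalues run out. By superposition, the bound also holds for any input of total variation at most one, counting its initial jump.

**Remark 6.** The term $\rho_k$ does not reflect disagreement among the nodes. The step response solves
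$$M\ddot{\mathbf y}+D\dot{\mathbf y}+H\dot{\mathbf y}+L\mathbf y=0,\qquad \mathbf y(0)=0,\qquad M\dot{\mathbf y}(0)=u_0,$$
where $H$ acts by convolution. Multiplying by $\dot{\mathbf y}^\top$, integrating, and using the passivity of $H$ gives $\mathbf y^\top L\mathbf y\le u_0^\top M^{-1}u_0$. Therefore
$$\|(I-vv^\top)\mathbf y(t)\|\le\big(\lambda_2\min_i m_i\big)^{-1/2}\|u_0\|\qquad\text{for all }t.\tag{10}$$
Any larger error is an error in predicting the common response.

**Remark 7.** Theorem 6 in the arXiv version of [1] is stated for all $t>0$ and general $f$. Its proof replaces $e^{\sigma t}$ by $e^\sigma$, so it applies only to bounded intervals. The restriction is needed at that generality. Take $g_i=1/(s+1)$, $f=s/(s+1)$ and the input $u_0/(s(s+1))$ with $0\ne u_0\perp\mathbf 1$. The hypotheses hold and $\bar y=0$, but $\mathbf y(t)\to u_0$ for every $L$. For $f=1/s$, Theorem 5 gives a bound for all time.

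## 5 Lower Bounds on the Time-Domain Error

Both lower bounds come from one construction. We divide the nodes into cells and give each cell its own resonant frequency.

### 5.1 An echo of internal resonances

**Definition 8.** Consider a partition of the nodes into $k\ge2$ nonempty cells. Let $\Pi_c$ be the coordinate projection onto cell $c$, and put $v_c=\Pi_cv$ and $\alpha_c=\|\Pi_cL^\dagger\Pi_c\|$. The partition is *admissible* if
$$\max_c\|v_c\|^2\le\frac3k,\qquad\sum_c\alpha_c\le18\rho_k,\qquad\sum_cv_c^\top L^\dagger v_c\ge\frac{\rho_k}{3k}.\tag{11}$$

**Lemma 9.** *There are absolute constants $\kappa\in(0,1]$ and $\epsilon_0,C_0>0$ with the following property. Suppose that $L$ has an admissible partition into $k$ cells and that $\rho_k\le1$. Put $t_*=64\pi k$ and $\zeta_*=1/t_*$. For every $m\in(0,1]$ there are frequencies $\nu_1,\dots,\nu_k\in(0,1/8]$ such that the nodes*
$$g_i^{-1}(s)=ms+1+h_c(s),\qquad h_c(s)=\frac{\kappa(s+\zeta_*)}{(s+\zeta_*)^2+\nu_c^2},\qquad i\text{ in cell }c,\tag{12}$$
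*satisfy*
$$\max_{0\le t\le t_*}|v^\top E(t)v|\ge\epsilon_0\rho_k-\frac{C_0}{\lambda_2}.\tag{13}$$

The proof is in Appendix C, and its idea is as follows. All frequencies are multiples of $2\pi/t_*$, so the resonators return to a common phase at time $t_*$. The finite stiffness of the network detunes them, which the coherent model ignores. The detuning of cell $c$ grows with $\nu_c\alpha_c$, so we give low frequencies to weakly attached cells. All phase errors then stay small enough for their effects to add up.

The nodes (12) have order three and are minimum phase. They are strictly positive real, since $g_i(s-\zeta_*)$ is PR.

### 5.2 Infinite horizon on every graph

**Theorem 10.** *For every connected graph,*
$$\min\{1,\mathcal E(L)\}\asymp\min\{1,\ \lambda_2^{-1/2}+\operatorname{tr}L^\dagger\}.$$
*The lower bound holds already for strictly positive real nodes of order at most three with $m_i=d_i=1$.*

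**Proof.** The upper bound is Theorem 5. For the lower bound, (4) lets us assume $\lambda_2\ge1$.

The partition into single nodes is admissible for every graph, because the three left sides in (11) equal $1/n$, $\rho_n$ and $\rho_n/n$. Put $\theta=\max\{1,\operatorname{tr}L^\dagger\}$. Apply Lemma 9 to $\theta L$ with $k=n$ and $m=1/\theta$, noting that $\operatorname{tr}(\theta L)^\dagger=\min\{1,\operatorname{tr}L^\dagger\}$.

Now substitute $\theta s$ for $s$. This only rescales time in the step response. The Laplacian becomes $L$, and the nodes become $g_i^{-1}=s+1+h_i(\theta s)$, which lie in $\mathcal G(0)$. Hence
$$\mathcal E(L)\ge\epsilon_0\min\{1,\operatorname{tr}L^\dagger\}-C_0/\lambda_2.$$
By (4), $1/\lambda_2\le\lambda_2^{-1/2}\le4\mathcal E(L)$. The two inequalities give the claim. ∎

### 5.3 Finite horizons for every spectrum

**Theorem 11.** *Given $0<\lambda_2\le\dots\le\lambda_n$, there is a connected weighted graph with these nonzero Laplacian eigenvalues such that, for all $\tau\in[1,\infty]$ and $\zeta\ge0$,*
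$$\min\{1,\mathcal E(L,\tau,\zeta)\}\asymp\min\{1,\ \lambda_2^{-1/2}+\rho_{k(\tau,\zeta)}\}.$$
*The lower bound holds for the same kind of nodes as in Theorem 10.*

**Proof.** *The graph.* We use a balanced form of Soules' construction [9]. Let $\mathcal P_1$ be the partition with one cell. Obtain $\mathcal P_l$ from $\mathcal P_{l-1}$ by splitting a largest cell into two parts whose sizes differ by at most one. Each part has at least a third of the size of the split cell, and the largest size never increases. So all cells of $\mathcal P_l$ have size between $n/(3l)$ and $3n/l$.

Let $P_l$ be the orthogonal projection onto the vectors that are constant on the cells of $\mathcal P_l$. Define
$$L=\sum_{l=2}^n\lambda_l(P_l-P_{l-1})=\sum_{l=2}^n(\lambda_l-\lambda_{l-1})(I-P_{l-1}).$$
Each $I-P_{l-1}$ is the Laplacian of a disjoint union of weighted cliques. Thus $L$ is a graph Laplacian with the required spectrum.

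*Every $\mathcal P_k$ with $k\ge2$ is admissible.* The cell sizes give $\|v_c\|^2\le3/k$ and $\sum_cv_cv_c^\top\succeq P_k/(3k)$. Since $\operatorname{tr}L^\dagger P_k=\rho_k$, the first and third conditions in (11) follow. For the second, comparing eigenvalues gives
$$L^\dagger\preceq\lambda_k^{-1}I+\sum_{l=2}^{k-1}(\lambda_l^{-1}-\lambda_{l+1}^{-1})P_l.$$
For $l<k$, the norm $\|\Pi_cP_l\Pi_c\|$ is the size of cell $c$ divided by that of the cell of $\mathcal P_l$ containing it. This is at most $9l/k$. Summation by parts gives $k\alpha_c\le9(\rho_k+1/\lambda_2)\le18\rho_k$.

*The lower bound.* Let $k=k(\tau,\zeta)$. If $\lambda_2\le1$ or $k<128\pi$, then (4) suffices. Otherwise let $k'$ be the largest integer in $[2,k/(64\pi)]$ with $\rho_{k'}\le1$.

- If $k'=\lfloor k/(64\pi)\rfloor$, then $\rho_{k'}\ge\frac{k'-1}{k-1}\rho_k\gtrsim\rho_k$.
- If not, then $\rho_{k'}\ge\rho_{k'+1}/2>1/2$.

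Apply Lemma 9 to $\mathcal P_{k'}$ with $m=1$. Here $t_*\le k\le\min\{\tau,1/\zeta\}$, so the nodes lie in $\mathcal G(\zeta)$ and $\mathcal E(L,\tau,\zeta)\ge\epsilon_0\rho_{k'}-C_0/\lambda_2$. Combine this with (4) as before. Theorem 5 gives the upper bound. ∎

## 6 Application: Aggregate Models of Large Networks

### 6.1 Large-scale networks

The frequency-domain convergence in [1, Section 5] requires $\lambda_2\to\infty$. Accuracy for all time requires more.

**Corollary 12.** *For a sequence of connected graphs, $\mathcal E(L_n)\to0$ if and only if $\operatorname{tr}L_n^\dagger\to0$. If all edge weights of a graph are at most $w$, then $\mathcal E(L)\gtrsim\min\{1,1/w\}$.*

**Proof.** The first claim follows from Theorem 10 and $1/\lambda_2\le\operatorname{tr}L^\dagger$. For the second, $\lambda_n\le wn$ gives $\operatorname{tr}L^\dagger\ge1/(2w)$. ∎

**Example 13.** If $\lambda_2=\dots=\lambda_n=\lambda$, the graph in Theorem 11 is complete. So for $\tau\ge1$,
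$$\min\{1,\mathcal E(L,\tau,\zeta)\}\asymp\min\Big\{1,\ \frac1{\sqrt\lambda}+\frac{\min\{n,\tau,1/\zeta\}}{\lambda}\Big\}.$$
By Theorem 5, no graph with $\lambda_2=\lambda$ has a larger order. If only $\lambda_2$ is known, the coherent model is therefore guaranteed for times much shorter than $\lambda_2$, and no longer.

With unit weights, $\lambda_2=n$. Apply a unit step at every node. By Lemma 9, for all large $n$ there are nodes (12) with $m=1$ such that
$$\Big|\frac1n\sum_iy_i(t)-\bar y(t)\Big|\ge\frac{\epsilon_0}2\qquad\text{for some }t\le64\pi n.$$
By (10), the root-mean-square spread of the nodes never exceeds $n^{-1/2}$. By [1, Lemma 1], $T-\bar T\to0$ on compact subsets of $\operatorname{Re}s>0$. Thus neither property implies that the coherent model is accurate for all time.

### 6.2 Generator networks

**Example 14.** The swing model with turbine droop has $h_i=r_i^{-1}/(\tau_is+1)$. Suppose that $m_i,d_i\in[1/a,a]$, $r_i^{-1}/\tau_i\le a$ and $\tau_i\le\tau_{\max}$, where $\tau_{\max}\ge1$. These nodes lie in $\mathcal G(1/\tau_{\max})$, so
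$$\sup_{t\ge0}\|E(t)\|\lesssim\lambda_2^{-1/2}+\tau_{\max}/\lambda_2$$
for every network size. This justifies the aggregate generator model of [1, Section 6] for steps and for all time.

**Remark 15.** A different topology-independent model does not avoid the lower bounds. Fix the nodes and $L$. By Theorem 5, the step response on $\theta L$ tends to that of $\bar T$ as $\theta\to\infty$, uniformly in time. By the triangle inequality, any single model used for all $\theta L$ with $\theta\ge1$ has worst-case error at least $\frac12\sup_{t\le\tau}\|E(t)\|$ on $[0,\tau]$.

## 7 Conclusions

For the passive networks considered here, algebraic connectivity controls how closely the nodes follow each other. The worst-case accuracy of the harmonic mean over all time also depends on $\operatorname{tr}L^\dagger$. On finite horizons, its partial sums give the best possible spectral bound.

The finite-horizon bound is shown to be sharp for every spectrum, but not for every graph. The constants are not optimized, and the extremal nodes depend on the graph and have lightly damped zeros. A finite-horizon formula for each graph, and the treatment of other coupling dynamics, remain open.

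## Appendix A. Proof of Lemma 3

We use two classical facts.

First, let $\phi$ be real rational, strictly proper and analytic on $\operatorname{Re}s>0$, with impulse response $\varphi$. Then $2\operatorname{Re}\phi(\sigma+j\omega)$ is integrable in $\omega$ and is the Fourier transform of $e^{-\sigma|t|}\varphi(|t|)$. Fourier inversion gives
$$\varphi(t)=\frac1\pi\int e^{st}\operatorname{Re}\phi(s)\,d\omega\quad(t>0),\qquad\int\operatorname{Re}\phi(s)\,d\omega=\pi\lim_{s\to\infty}s\phi(s).\tag{A.1}$$
The second identity is Bode's resistance integral.

Second, the reciprocal of a nonzero PR function is PR, and removing its pole at infinity leaves a PR function [10]. For $h_i\ne0$, applying this to $h_i(s-\zeta)$ gives $\operatorname{Re}h_i^{-1}(s)\ge(\sigma+\zeta)/K$. So in all cases
$$\operatorname{Re}h_i(s)\ge\frac{\sigma+\zeta}K|h_i(s)|^2.\tag{A.2}$$

Put $Z=Ms+D+L/s$, so that $\operatorname{Re}y^*Zy\ge d\|y\|^2$. For either choice of $R$ and any $x\in\mathbb C^n$, the vector $y=Rx$ satisfies
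$$y^*x=y^*(Z+H)y.\tag{A.3}$$
For $R=T$ this is the definition. For $R=\bar T$ it follows from $Lv=0$ and $v^\top G^{-1}v=\bar g^{-1}$.

Taking $x=u$ and using (A.2) gives the first inequality in (7). It implies $d\|y\|^2\le\|y\|$, which gives the second. Next, $\lim_{s\to\infty}s\,u^\top Ru\le1/m$, so (A.1) gives (8).

For (9), take $x=Hw$, so that $y=RHw$. Let $\phi=w^\top(H-HRH)w=w^\top H(w-y)$. By (A.3), $y^*H(w-y)=y^*Zy$. Hence
$$\operatorname{Re}\phi=\operatorname{Re}\,(w-y)^*H(w-y)+\operatorname{Re}y^*Zy\ge d\|y\|^2.$$
Since $\lim_{s\to\infty}s\phi(s)\le K$, (A.1) yields $\int\|y\|^2d\omega\le\pi K/d$. Finally, $R$ and $H$ are symmetric, so $|w^\top HRu|=|u^\top y|\le\|y\|$. ∎

## Appendix B. Proof of Theorem 5

Fix a finite $t\in(0,\tau]$, and put $\sigma=1/t$, $s=\sigma+j\omega$ and $k=k(\tau,\zeta)$. Since $E(t)$ is real symmetric, it suffices to bound $u^\top E(t)u$ for real unit vectors $u$. Integrating (A.1) in time gives
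$$u^\top E(t)u=\frac1\pi\int\frac{e^{st}-1}{s}\operatorname{Re}\big[u^\top(T-\bar T)u\big]\,d\omega,\qquad|e^{st}-1|\le e+1.$$
Let $\Omega=\sqrt{\lambda_2/(2a)}$.

*High frequencies.* By (7) and (8), both $\operatorname{Re}u^\top Tu$ and $\operatorname{Re}u^\top\bar Tu$ are nonnegative, with integral at most $\pi a$. So the range $|s|>\Omega$ contributes $\lesssim1/\Omega\lesssim\lambda_2^{-1/2}$.

*Low frequencies.* Apply Lemma 2 with $G_0^{-1}=Ms$ and $N=D+H$. Let $L\phi_l=\mu_lM\phi_l$, where the $\phi_l$ are $M$-orthonormal and the $\mu_l$ are nondecreasing. Then
$$T_0-\bar T_0=\sum_{l\ge2}\frac{s}{s^2+\mu_l}\phi_l\phi_l^\top.$$
Put $V=\sum_{l\ge2}\mu_l^{-1}\phi_l\phi_l^\top$. By the Courant–Fischer theorem, $\mu_l\ge\lambda_l/a$, and $V/a^2$ satisfies the hypothesis of Lemma 4.

For $|s|\le\Omega$ and $l\ge2$ we have $|s^2+\mu_l|\ge\mu_l/2$. So (6) and the Cauchy–Schwarz inequality give
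$$\frac{|u^\top(T-\bar T)u|}{|s|}\le2\|u-N\bar Tu\|_V\|u-NTu\|_V\le3\sum_{R\in\{T,\bar T\}}\big(\|u\|_V^2+\|DRu\|_V^2+\|HRu\|_V^2\big).$$

Integrate over $|s|\le\Omega$. The first term contributes $\lesssim\Omega/\lambda_2\lesssim\lambda_2^{-1/2}$. By (7) and (8), the second contributes $\lesssim1/\lambda_2\le\rho_k$. The integral of $\|HRu\|_V^2$ is at most $\operatorname{tr}VW$, where
$$W=\operatorname{Re}\int(HRu)(HRu)^*\,d\omega.$$
By (9), $\|W\|\le\pi a^2$. By (7) and (8), $\operatorname{tr}W\le\pi a^2/(\sigma+\zeta)$. If $k<n$, then $1/(\sigma+\zeta)\le\min\{\tau,1/\zeta\}<k+1$. So Lemma 4 gives $\operatorname{tr}VW\lesssim\rho_k$, whether $k<n$ or $k=n$. ∎

## Appendix C. Proof of Lemma 9

Write $\rho=\rho_k$. Since $\rho\le1$, we have $\lambda_2\ge1$. All implicit constants in this appendix are absolute. In particular, they do not depend on $m$ or on $\kappa\in(0,1]$, which is chosen at the end.

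Number the cells so that $\alpha_1\ge\dots\ge\alpha_k$. Put $\Delta=2\pi/t_*=1/(32k)$ and choose
$$\nu_c=\Delta(b_c+b_c'),$$
where $b_c,b_c'$ are uniform on $\{c,\dots,2c\}$ and all these variables are independent. Then $2c\Delta\le\nu_c\le4c\Delta\le1/8$.

Let $\delta=v^\top(T-\bar T)v$ and $U=1/(s(s+1)^4)$. Let $J$ be the inverse Laplace transform of $U\delta$ at time $t_*$. The impulse response of $(s+1)^{-4}$ is a probability density, so the left side of (13) is at least $J$. It suffices to prove
$$\mathbb EJ\ge\epsilon_0\rho-C_0/\lambda_2.\tag{C.1}$$

### C.1 Expansion of the error

Apply Lemma 2 with the homogeneous nodes $g_0=1/(ms+1)$ and $N=H$. With $Q=(L^\dagger)^{1/2}$,
$$T_0-\bar T_0=QBQ,\qquad B=\sum_{l\ge2}\frac{s\lambda_l}{ms^2+s+\lambda_l}\psi_l\psi_l^\top.$$
On the imaginary axis $|ms^2+s+\lambda_l|\ge|s|$, so $\lambda_l/|ms^2+s+\lambda_l|\le1+|ms+1|$. Hence
$$\|B\|\le2|s||s+1|,\qquad|U|\,\|B\|\le2|s+1|^{-3}\qquad(s=j\omega).\tag{C.2}$$

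Define
$$\bar h=v^\top Hv,\qquad\xi=QHv,\qquad X=QHQ,\qquad\eta=QHTv.$$
Since $Qv=0$, (6) gives $(T-\bar T)v=-(I-\bar TH)QB\eta$. Multiplying by $v^\top$ and by $QH$ yields
$$\delta=\bar g\,\xi^\top B\eta,\qquad\eta=\bar g\xi-(X-\bar g\xi\xi^\top)B\eta.$$
Substituting the second identity into the first gives $\delta=\delta_0+\delta_1+\delta_2$, where
$$\delta_0=g_0^2\,\xi^\top B\xi,\qquad\delta_1=(\bar g^2-g_0^2)\,\xi^\top B\xi,\qquad\delta_2=-\bar g\,\big(XB\xi-\bar g\,\xi\xi^\top B\xi\big)^\top B\eta.$$

The functions $g_0$, $\bar g$ and $T$ have norm at most one on the right half-plane. The matrices $H$ and $B/s$ are stable. Thus each $U\delta_i$ is stable and $O(|s|^{-2})$. Writing $J=J_0+J_1+J_2$ accordingly, we have $|J_i|\le\int|U\delta_i|(j\omega)\,d\omega$.

### C.2 The main term

We have
$$U\delta_0=\sum_{l\ge2}\frac{F_l(s)}{\lambda_l}(\psi_l^\top Hv)^2,\qquad F_l(s)=\frac{\lambda_l}{(s+1)^4(ms+1)^2(ms^2+s+\lambda_l)}.$$
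Let $\varphi_l$ be the impulse response of $F_l$. We claim that
$$|\varphi_l(r)|\lesssim e^{-r/4},\qquad\operatorname{Re}F_l(j\nu)\ge\tfrac12\quad(0\le\nu\le\tfrac18).\tag{C.3}$$

A nonreal root $p$ of $ms^2+s+\lambda_l$ has real part $-1/(2m)$, and a real root satisfies $-p=\lambda_l+mp^2\ge1$. On the line $\operatorname{Re}s=-1/4$ we therefore have $|p/(p-s)|\le1+4|s|$, and so $|F_l|\lesssim|s+1|^{-2}$. Inverting along that line proves the first claim.

At $s=j\nu$, the phase of $F_l$ is at most $6/8+8/63<0.9$ in absolute value, and $|F_l|\ge(64/65)^{7/2}>0.9$. Since $0.9\cos0.9>1/2$, the second claim follows.

For each frequency $\nu$, put $u_\nu=\sum_{c:\nu_c=\nu}v_c$. The impulse response of $\psi_l^\top Hv$ is $\kappa e^{-\zeta_*t}q_l(t)$, where
$$q_l(t)=\sum_\nu(\psi_l^\top u_\nu)\cos\nu t.$$
Consequently,
$$J_0=\kappa^2\sum_{l\ge2}\frac1{\lambda_l}\int_0^{t_*}\varphi_l(r)\,e^{-1+r/t_*}\,(q_l*q_l)(t_*-r)\,dr.$$
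Each $q_l$ is even and $t_*$-periodic. For $0\le r\le t_*$, orthogonality over one period gives
$$(q_l*q_l)(t_*-r)=\frac{t_*}2\sum_\nu(\psi_l^\top u_\nu)^2\cos\nu r-\int_{t_*-r}^{t_*}q_l(t)q_l(t+r)\,dt.$$

The vectors $u_\nu$ have disjoint supports and sum to $v$. Hence $\sum_lq_l(t)^2\le1$ and $\sum_{l,\nu}(\psi_l^\top u_\nu)^2\le1$. By (C.3), each of the following steps changes $J_0$ by $O(1/\lambda_2)$.

1. Drop the last integral. Its absolute values, summed over $l$, are at most $r$.
2. Replace $e^{r/t_*}$ by $1$, using $t_*|e^{r/t_*}-1|\le er$.
3. Extend the $r$-integral to infinity, using $t_*e^{-t_*/4}\lesssim1$.

We obtain
$$J_0=\frac{\kappa^2t_*}{2e}\sum_{l\ge2}\sum_\nu\frac{(\psi_l^\top u_\nu)^2}{\lambda_l}\operatorname{Re}F_l(j\nu)+O\Big(\frac1{\lambda_2}\Big)\ \ge\ \frac{\kappa^2t_*}{4e}\sum_\nu\|Qu_\nu\|^2-\frac{C_0}{\lambda_2}.$$

Let $p_{c\nu}=\mathbb P(\nu_c=\nu)$, which is at most $1/2$. A second moment is at least the variance, so independence and (11) give
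$$\sum_\nu\mathbb E\|Qu_\nu\|^2\ge\sum_{c,\nu}p_{c\nu}(1-p_{c\nu})\|Qv_c\|^2\ge\frac{\rho}{6k}.$$
Since $64\pi/(24e)>3$,
$$\mathbb EJ_0\ge3\kappa^2\rho-C_0/\lambda_2.\tag{C.4}$$

### C.3 Moment bounds

Fix $s=j\omega$ and put $x=1+|\omega|/\Delta$. Call $w_1\ge\dots\ge w_k\ge0$ a *weight sequence*, and write $\langle w\rangle=\frac1x\sum_{c\le x}w_c$. We claim that
$$\sum_c|\mathbb Eh_c|\,w_c,\qquad\Big(\sum_c\mathbb E|h_c|^2w_c^2\Big)^{1/2},\qquad\max_c|h_c|w_c\qquad\text{are all }\lesssim\kappa k\langle w\rangle,\tag{C.5}$$
the last for every outcome.

Put $z=\zeta_*+j\omega$, so that $h_c=\kappa z/(z^2+\nu_c^2)$ and $\Delta(x-1)\le|z|\le\Delta x$. Monotonicity gives $w_c\le16\langle w\rangle$ whenever $c>x/16$. We check (C.5) on three ranges of $c$.

- *$c\le x/16$.* Here $|z|\ge\Delta x/2\ge2\nu_c$, so $|h_c|\lesssim\kappa k/x$. Hence $\sum|h_c|w_c\lesssim\kappa k\langle w\rangle$ over this range for every outcome, which bounds all three quantities.
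- *$c\ge x$.* Here $\nu_c\ge2|z|$, so $|h_c|\lesssim\kappa kx/c^2$. Since $\sum_{c\ge x}x/c^2\le2$, the same conclusion holds.
- *$x/16<c<x$.* There are fewer than $x$ such indices. The function $|\mathbb Ee^{j\nu_ct}|=|\mathbb Ee^{j\Delta b_ct}|^2$ is $t_*$-periodic, with integral $t_*/(c+1)$ over a period by Parseval's identity. The impulse response of $h_c$ is $\kappa e^{-t/t_*}\cos\nu_ct$, so
$$|\mathbb Eh_c|\le\frac{\kappa t_*}{(1-e^{-1})(c+1)}\lesssim\frac{\kappa k}x,\qquad|h_c|\le\kappa t_*.$$
By (A.2) with $\sigma\downarrow0$, $\mathbb E|h_c|^2\le\kappa t_*|\mathbb Eh_c|\lesssim\kappa^2k^2/x$. These estimates give (C.5) on this range.

Now let $p\le3$ and let $w^{(1)},\dots,w^{(p)}$ be weight sequences. Suppose that deterministic vectors satisfy $\|y_{c_1\dots c_p}\|\le\prod_iw^{(i)}_{c_i}$. Then
$$\Big(\mathbb E\Big\|\sum_{c_1,\dots,c_p}h_{c_1}\cdots h_{c_p}\,y_{c_1\dots c_p}\Big\|^2\Big)^{1/2}\lesssim\prod_{i=1}^p\kappa k\langle w^{(i)}\rangle.\tag{C.6}$$

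To prove this, expand the square as a sum over $2p$ indices, and sort the terms by which indices coincide. There are boundedly many patterns. For each pattern, independence factors the expectation over the groups of equal indices. Take absolute values and let the index of each group run freely. A group of size one gives the first quantity in (C.5). For a larger group, bound all but two members by the third quantity, and apply Cauchy–Schwarz and the second quantity to the remaining two. Every weight sequence occurs twice, which proves (C.6).

We apply (C.6) to
$$\bar h=\sum_ch_c\|v_c\|^2,\qquad X=\sum_ch_cQ\Pi_cQ,\qquad\xi=\sum_ch_cQv_c.$$
By (11), the coefficients have norms at most $3/k$, $\alpha_c$ and $\sqrt{3\alpha_c/k}$, respectively.

Put $\beta(\omega)=\sqrt k\,\langle\sqrt\alpha\rangle$. By Cauchy–Schwarz and (11), $\beta^2\le k\langle\alpha\rangle\le18k\rho/x$. Since $|\omega|\le x/(32k)$, (C.2) gives
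$$\|B\|\beta^2\le\|B\|\,k\langle\alpha\rangle\lesssim\rho|s+1|.$$
Hence (C.6) yields
$$\mathbb E|\bar h\,\xi^\top B\xi|\lesssim\kappa^3\|B\|\beta^2,\qquad\big(\mathbb E\|XB\xi\|^2+\mathbb E\|\xi\xi^\top B\xi\|^2\big)^{1/2}\lesssim\kappa^2\rho|s+1|\beta.\tag{C.7}$$

Hardy's inequality [11, Theorem 326] states that $\sum_{i\ge1}(\frac1i\sum_{c\le i}w_c)^2\le4\sum_cw_c^2$ for nonnegative $w_c$. It gives
$$\int\beta^2\,d\omega=2k\Delta\int_1^\infty\langle\sqrt\alpha\rangle^2\,dx\le\frac14\sum_c\alpha_c\lesssim\rho.\tag{C.8}$$

### C.4 The remainder terms

Since $\bar g-g_0=-\bar gg_0\bar h$, we have $|\bar g^2-g_0^2|\le2|\bar h|$. So (C.2), (C.7) and (C.8) give
$$\mathbb E|J_1|\lesssim\kappa^3\rho.$$

The same estimates and Cauchy–Schwarz give
$$\mathbb E|J_2|\lesssim\kappa^2\rho\int\frac{\beta\,(\mathbb E\|\eta\|^2)^{1/2}}{|s+1|}\,d\omega\lesssim\kappa^2\rho^{3/2}\Big(\mathbb E\int\frac{\|\eta\|^2}{|s+1|^2}\,d\omega\Big)^{1/2}.$$
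The last integral equals $\operatorname{tr}L^\dagger W$, where
$$W=\operatorname{Re}\int\frac{(HTv)(HTv)^*}{|s+1|^2}\,d\omega.$$
Apply Lemma 3 with $d=1$, $K=\kappa$ and $\zeta=\zeta_*$, and let $\sigma\downarrow0$. By (9) and Fatou's lemma, $\|W\|\le\pi\kappa$. By (7), $\|HTv\|^2\le\kappa t_*$, so $\operatorname{tr}W\le\pi\kappa t_*$. Lemma 4 now gives $\operatorname{tr}L^\dagger W\lesssim\kappa\rho$ for every outcome. Thus
$$\mathbb E|J_2|\lesssim\kappa^{5/2}\rho^2\le\kappa^{5/2}\rho.$$

Combining these bounds with (C.4), we find an absolute constant $C_1$ such that
$$\mathbb EJ\ge(3-C_1\sqrt\kappa)\,\kappa^2\rho-C_0/\lambda_2.$$
Fix $\kappa\in(0,1]$ with $C_1\sqrt\kappa\le2$. Then (C.1) holds with $\epsilon_0=\kappa^2$, and some choice of the frequencies satisfies (13). ∎
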